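\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
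\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tl}{\tilde}

\begin{document}
\title{How many midpoints does a Langevin step need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi(\dif x)\propto e^{-U(x)}\dif x$ on $\R^d$, where $mI\preceq\nabla^2U\preceq LI$ and $0<m<L$ are fixed. Midpoint discretizations of the Langevin diffusion spend extra gradient evaluations in order to take larger steps without increasing the stationary bias. We determine how many are needed when the bias is measured in total variation. Say that a Markov chain has step size $\eta$ if, at stationarity, it jumps at least $\sqrt{\eta d}$ with probability at least $1/2$. For $\eta=d^{-1/2+a}$ with $0<a<1/6$, the least number of evaluations of $(U,\nabla U)$ per step that keeps the bias at most $1/10$ for every such $U$ is, as $d\to\infty$,
\[
(1+o(1))\,\frac{(a\log d)^2}{2\varpi^2},\qquad \varpi=3.14159\ldots
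\]
The lower bound holds for every Markov chain that accesses $U$ only through these evaluations, however adaptive, randomized or Metropolis-adjusted. The upper bound is attained by deterministic midpoints that cluster at the end of the step. We also show that a chain with a bounded or Poisson$(1)$ number of evaluations per step, whose stationary law has bounded relative entropy with respect to $\pi$, needs $d^{1/4-o(1)}$ steps to mix in the worst case, and $d^{1/2-o(1)}$ steps if it is reversible.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the stationary bias of Markov chains designed to sample from $\pi(\dif x)\propto e^{-U(x)}\dif x$ on $\R^d$. The potential satisfies $mI\preceq\nabla^2U\preceq LI$, the constants $0<m<L$ are fixed, and $d$ is large. The standard examples are discretizations of the Langevin diffusion
\begin{align}\label{ld}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t .
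\end{align}
A discretization with step size $\eta$ moves a distance of order $\sqrt{\eta d}$ per iteration and relaxes in about $1/\eta$ iterations. Its stationary distribution $\pi_\eta$ differs from $\pi$, and this limits the size of $\eta$.

The Unadjusted Langevin Algorithm (ULA) evaluates the gradient once per step. The randomized midpoint method of Shen and Lee \cite{SL}, whose stationary bias was studied in \cite{HBE}, adds an evaluation at a uniformly distributed time. Kandasamy and Nagaraj \cite{KN} proposed the Poisson randomized midpoint method (PRLMC),
\begin{align}\label{prlmc}
\tl X_{k+1}=\tl X_k-\eta\nabla U(\tl X_k)+\eta\sum_{i=0}^{K-1}H_{k,i}\big(\nabla U(\tl X_k)-\nabla U(\hat X_{k,i})\big)+\sqrt{2\eta}\,\xi_{k+1},
\end{align}
in which the midpoints $\hat X_{k,i}$ predict the path on a uniform grid and the $H_{k,i}$ are independent Bernoulli$(1/K)$ variables. Srinivasan and Nagaraj \cite{SN} analysed it in the $2$-Wasserstein distance $W_2$. Our starting point is the work of Shen and Su \cite{SS}. For a version of \eqref{prlmc} with independent midpoint noise, they constructed $\pi_\eta$ and proved that $W_2(\pi_\eta,\pi)=O(\eta)$ when $\nabla^3U$ is bounded. The order of their bound is the same for every $K$. This raises the question of what midpoints can achieve when their positions, their weights and the way they are used are all unrestricted.

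In $W_2$, Pedrotti and Whalley \cite{PW} proved that ULA has bias $O(\sqrt d\,\eta)$. Chen, Chewi, Lu and Zhang \cite{CCLZ1} proved that Heun's method, with two evaluations, has bias $O(\sqrt d\,\eta^{3/2})$, which permits $\eta\approx d^{-1/3}$. In total variation and relative entropy, the guarantees for the overdamped randomized midpoint method \cite{AC} and for the Metropolis-adjusted Langevin algorithm (MALA) \cite{CLA,WSC} stop at $\eta\approx d^{-1/2}$.

Polynomial lower bounds are known for particular chains or families of chains: MALA and Metropolized Hamiltonian Monte Carlo \cite{CLA,LST,WSC}, several midpoint methods \cite{CCLZ1}, and a class of piecewise deterministic samplers \cite{Ch}. They are also known for pathwise approximation \cite{CLW}. Lower bounds on the total number of queries of an arbitrary sampler are studied in \cite{CDL,ZS}, but these cannot be polynomial in $d$ on well-conditioned targets. Indeed, the exponents $1/4$ (from a warm start) and $1/5$ are achieved in \cite{CCLZ2,CCLZ3}, and $d^{o(1)}$ queries suffice for constant accuracy when $L=2m$ \cite{OAI}. To our knowledge, no polynomial obstruction was known for general Markov chains that have cheap steps and are allowed to be biased.

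We prove such an obstruction and show that it is exact over a range of step sizes. The matching chain is the following \emph{graded midpoint scheme}. Given $\tau>0$, times $u_1,\dots,u_K\in[\tau,1)$ and positive weights $w_1,\dots,w_K$ with sum $1$, set
\begin{align}\label{gm}
\begin{aligned}
\hat X_{k,0}&=\tl X_k+\sqrt2\,(B_{(k+\tau)\eta}-B_{k\eta}),\\
\hat X_{k,j}&=\tl X_k-u_j\eta\nabla U(\hat X_{k,0})+\sqrt2\,(B_{(k+u_j)\eta}-B_{k\eta}),\quad 1\le j\le K,\\
\tl X_{k+1}&=\tl X_k-\eta\sum_{j=1}^Kw_j\nabla U(\hat X_{k,j})+\sqrt2\,(B_{(k+1)\eta}-B_{k\eta}).
\end{aligned}
\end{align}
A step uses $K+1$ gradients in two parallel rounds. The times $u_j$ will cluster exponentially near $1$.

Since $\pi$ denotes the target, we write $\varpi=3.14159\ldots$ for the circle constant. For the class of potentials above, our contributions are as follows.

(1) For any chain with $s$ evaluations of $(U,\nabla U)$ per step there is a potential on which a stationary bias of at most $1/10$ in total variation forces
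\[
\eta\le d^{-1/2}\,e^{\varpi\sqrt{2s}}(\log d)^{12}
\]
for large $d$. Here the step size is defined through the length of the jumps. The potential can be taken to have arbitrarily small third derivative in operator norm.

(2) For $\eta=d^{-1/2+a}$ with $0<a<1/6$, the scheme \eqref{gm} attains this bound, including the constant $\varpi\sqrt2$ in the exponent. The least number of evaluations per step is therefore asymptotic to $(a\log d)^2/(2\varpi^2)$.

(3) A chain with $o(\log^2d)$ evaluations per step, whose stationary law has relative entropy $d^{o(1)}$ with respect to $\pi$, has worst-case mixing time at least $d^{1/4-o(1)}$. If it is reversible, the bound is $d^{1/2-o(1)}$. Poisson numbers of midpoints and momentum variables are allowed.

Both (1) and (2) reduce to one problem: approximate $\lambda\mapsto\int_0^\eta e^{-\lambda t}\dif t$, uniformly in $\lambda\ge0$, by a sum of $s$ exponentials. For (2) this is the quadrature error of the Langevin semigroup. For (1) we add independent Gaussian fields with different correlation lengths to a quadratic potential. A sample from $\pi$ sees a definite average depth in each field. Whatever the algorithm does, the depths at its output are governed by a sum of $s$ exponentials whose coefficients are common to all the fields.

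Several ingredients come from earlier work. Root-exponential approximation goes back to Newman \cite{Ne}; see \cite{BH} for exponential sums and \cite{TNW} for the tapered clustering used here. Oscillating perturbations of a Gaussian target are used in \cite{CLA,LST,CCLZ1}. Isotropic Gaussian potentials are classical in statistical physics \cite{FS}, Gaussian conditioning along a gradient algorithm appears in \cite{BD}, and our change of measure is the planting method of \cite{ACO}. The proof of (2) follows the analysis of Heun's method in \cite{CCLZ1}, which builds on \cite{PW}, in two respects. It computes the conditional mean of the local error by reversibility, and it absorbs the centred part into later Gaussian noise.

\textbf{Notations.} Constants $c,C>0$ depend only on $m$ and $L$ unless stated otherwise, and logarithms are natural. We write $\Lcal(X)$ for the law of $X$ and $\|X\|_2=(\E|X|^2)^{1/2}$. The total variation distance is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\KL(\mu\|\nu)$ is the relative entropy. The Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\|\nabla^jU\|$ is the supremum over $x$ of the operator norm of the $j$-linear form $\nabla^jU(x)$. Markov kernels act on measures from the right, and $G_t$ is the kernel $x\mapsto N(x,2tI)$.

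Section \ref{mr} states the results. Section \ref{low} proves the lower bounds, and Section \ref{up} analyses \eqref{gm}. The two approximation lemmas are proved in Appendix \ref{appA}, and the remaining auxiliary results in Appendix \ref{appB}.

\section{Assumptions and Main Results}\label{mr}

Fix $0<m<L$, and let $\Ucal_d$ be the set of potentials satisfying the following assumption.

\begin{assumption}\label{ass}
$U\in\mathcal C^2(\R^d,\R)$, $\nabla U(0)=0$, and $mI\preceq\nabla^2U(x)\preceq LI$ for all $x$.
\end{assumption}

\begin{definition}[Scheme]
A \emph{scheme} receives a state $X\in\R^d$ and an independent random seed. It chooses points $y_1,\dots,y_N$ one after another, receives $(U(y_j),\nabla U(y_j))$ after choosing $y_j$, and returns $X'\in\R^d$. The points, the decision to stop and the output are Borel functions of $X$, the seed and the answers received so far. These functions may depend on $d,m,L$, but not on $U$. We require $N<\infty$ almost surely for $U\in\Ucal_d$, and write $Q_U$ for the resulting Markov kernel.
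\end{definition}

\begin{definition}[Step size]
Let $\eta\in(0,1]$ and let $\nu$ be stationary for $Q_U$. The scheme has \emph{step size $\eta$ under $\nu$} if $\PP(|X'-X|^2\ge\eta d)\ge1/2$ when $X\sim\nu$.

Let $s^*(d,\eta)$ be the least $s$ for which some scheme with $N\le s$ has the following property. For every $U\in\Ucal_d$ there is a stationary law $\nu$ of $Q_U$ with $\TV(\nu,\pi)\le1/10$ under which the scheme has step size $\eta$.
\end{definition}

The scheme is not required to approximate \eqref{ld}, or even to be ergodic. Our main result is the following.

\begin{theorem}\label{main}
For every fixed $a\in(0,1/6)$, as $d\to\infty$,
\[
s^*(d,d^{-1/2+a})=\frac{(a\log d)^2}{2\varpi^2}+O(\log d\,\log\log d).
\]
The lower bound holds for every $a\in(0,1/2]$. The upper bound is attained by \eqref{gm}, which does not use the values of $U$.
\end{theorem}

The lower bound comes from an inequality for a single step. Put
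\[
\Delta=\min\{|X'-X|^2,d\}\,1_{\{N\le s\}},\qquad A=e^{\varpi\sqrt{2s}}(\log d)^{12}.
\]

\begin{theorem}\label{lower}
Let $p\ge3$, $d\ge d_0(m,L,p)$ and $s\ge1$. For every scheme there is a smooth $U\in\Ucal_d$, with $\|\nabla^jU\|\le d^{-(j-2)/4}$ for $3\le j\le p$, such that for every probability measure $\nu$ and $X\sim\nu$,
\begin{align}
\PP(\Delta>A\sqrt d)&\le\TV(\nu,\pi)+\TV(\nu Q_U,\pi)+1/d,\label{lowtv}\\
\E\Delta^2&\le A^2d\,\big(1+\KL(\nu\|\pi)+\KL(\nu Q_U\|\pi)\big).\label{lowkl}
\end{align}
\end{theorem}

In particular, Theorem \ref{main} is unchanged if the class is restricted by $\|\nabla^3U\|\le\tl L$ for a fixed $\tl L>0$, as in \cite{SS}.

Call a sequence of schemes, one for each $d$, \emph{cheap} if for some $s_d=o(\log^2d)$ we have $\PP(N>s_d)\le1/d$ for all large $d$, all starting points and all $U\in\Ucal_d$. PRLMC is cheap for every choice of $K$, because $\PP(N>s)\le1/s!$. For a stationary law $\nu$, define the mixing time from warm starts by
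\[
t_{\rm mix}=\inf\{n:\TV(\mu Q_U^n,\nu)\le1/8\text{ for all probability measures }\mu\le2\nu\}.
\]

\begin{corollary}\label{cheap}
For every cheap sequence of schemes there are potentials $U_d\in\Ucal_d$ such that any stationary laws $\nu_d$ of $Q_{U_d}$ satisfy the following.

(i) If the step size under $\nu_d$ is $\eta=d^{-1/2+a}$ with $a\in(0,1/2]$ fixed, then $\TV(\nu_d,\pi)\ge1/4-o(1)$ and $\KL(\nu_d\|\pi)\ge\eta^2d^{1-o(1)}$.

(ii) If $\KL(\nu_d\|\pi)\le d^{o(1)}$, then $t_{\rm mix}\ge d^{1/4-o(1)}$. If in addition $Q_{U_d}$ is reversible with respect to $\nu_d$, then $t_{\rm mix}\ge d^{1/2-o(1)}$.
\end{corollary}

\begin{remark}
The exponent $1/2$ is sharp. MALA is reversible, uses two evaluations, has no bias, and mixes from a warm start in $d^{1/2+o(1)}$ steps \cite{CLA,WSC}. The exponent $1/4$ is the one achieved by the sampler of \cite{CCLZ2}, although we do not claim that this sampler satisfies the hypotheses of (ii).
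\end{remark}

\begin{remark}
Suppose that the state includes a momentum or another auxiliary variable, and that the target is $\pi\otimes\lambda$ with $\lambda$ independent of $U$. Then Theorem \ref{lower} and Corollary \ref{cheap} hold with $\pi\otimes\lambda$ in place of $\pi$, jumps being measured in the position variable. The proof is the same, since in Proposition \ref{key} the auxiliary variable can be regarded as part of the seed.
\end{remark}

The upper bound is non-asymptotic.

\begin{theorem}\label{upper}
There are $\eta_0,C>0$ depending only on $m,L$, and a universal constant $C_0$, with the following property. Let $\eta\le\eta_0$, and let $J\ge1$ be an integer with $e^{\varpi\sqrt{2J}}\le\eta^{-1/2}$. One can choose the parameters in \eqref{gm}, depending only on $\eta$ and $J$ and with
\[
K\le J+3\lceil2\log(1/\eta)\rceil+1,
\]
so that for every $d$ and every $U\in\Ucal_d$ the chain has a unique stationary distribution $\pi_\eta$, and
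\begin{align}\label{bias}
\TV(\pi_\eta,\pi)\le\mathcal E:=C\sqrt d\,\eta\,e^{-\varpi\sqrt{2J}}\big(\log(1/\eta)\big)^{C_0}.
\end{align}
Moreover, if $\tl X_0=x$, then for all $n\ge1$,
\begin{align}\label{conv}
\TV(\Lcal(\tl X_n),\pi)\le\mathcal E+C\eta^{-1}(|x|+\sqrt d)\,e^{-m\eta n/4}.
\end{align}
\end{theorem}

\begin{remark}
With the largest admissible $J$, the bias is $\sqrt d\,\eta^{3/2}$ up to logarithms. Accuracy $\epsilon$ in total variation then costs $d^{1/3}\epsilon^{-2/3}$ gradients up to logarithms, with a constant step size. The samplers cited in the introduction are faster; the role of \eqref{gm} is to show that Theorem \ref{lower} is exact. We do not determine $s^*$ for $a\ge1/6$, nor its dependence on $L/m$. Corollary \ref{cheap} does not apply to decreasing step sizes, where only the last iterate has to be accurate.
\end{remark}

\section{Proofs of Theorem \ref{lower} and Corollary \ref{cheap}}\label{low}

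\subsection{Preliminaries}
Throughout this section $d$ is large. Set
\[
\Lambda=\varpi\sqrt{2s},\qquad A_0=8e^{\Lambda}(\log d)^9 .
\]
We prove \eqref{lowtv} and \eqref{lowkl} with $CA_0\log^2d$ in place of $A$, and the derivative bounds with an extra factor $o(1)$. This leaves room to rescale space, so we assume $m+L=2$. If $A_0>\sqrt d$, both inequalities are trivial because $\Delta\le d$, and a quadratic $U$ will do. We therefore assume $A_0\le\sqrt d$. Then $\Lambda\le\frac12\log d$ and $s+1\le\log^2d$.

Let $\theta_i=\exp(\Lambda-\varpi\sqrt{2i})\in[1,e^\Lambda]$ for $0\le i\le s$, and define the set of frequencies
\[
\Zcal=\{2^k(\theta_i+\theta_{i'})\log d:\ k\in\mathbb N_0,\ 0\le i,i'\le s\}\cap(0,\sqrt d\,].
\]
It is nonempty and has at most $C\log^5d$ elements. Let $(W_z)_{z\in\Zcal}$ be independent smooth centred Gaussian fields on $\R^d$ with
\begin{align}\label{cov}
\E[W_z(x)W_z(y)]=\sigma_z^2e^{-z|x-y|^2/d},\qquad\sigma_z=\frac{\delta\sqrt d}{z},\qquad\delta=(\log d)^{-4}.
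\end{align}
Denote their joint law by $\mathbf P$. Put $W=\sum_zW_z$ and $\sigma^2=\sum_z\sigma_z^2$, so that $\sigma^2=o(d)$.

Let $\gamma=N(0,I)$ and $S=\{x:d/4\le|x|^2\le4d\}$, so that $\gamma(S^c)\le e^{-cd}$. Fix a smooth $h:\R\to[0,1]$ that equals $1$ on $[1/4,4]$ and vanishes outside $[1/9,9]$. The random potential is
\begin{align}\label{pot}
U(x)=\tfrac12|x|^2+\chi(x)W(x),\qquad\chi(x)=h(|x|^2/d).
\end{align}
Let $\pi_W$ be its Gibbs measure, and let $M=\int e^{-\chi W}\dif\gamma$. We test a point by the statistic
\[
T(x)=\max_{z\in\Zcal}\big|W_z(x)/\sigma_z+\sigma_z\big|.
\]

\subsection{Auxiliary results}
The first two lemmas are proved in the appendices.

\begin{lemma}\label{expsum}
Let $r>0$ and $\zeta\ge\Lambda/r$. For all real $\beta_1,\dots,\beta_s$ and $r_1,\dots,r_s$, there is a point $z=\zeta(\theta_i+\theta_{i'})$ at which
\[
\Big|\frac{1-e^{-zr}}{z}-\sum_{j=1}^s\beta_je^{-zr_j}\Big|\ge\frac{e^{-\Lambda}}{8(s+1)^2\zeta}.
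\]
\end{lemma}

\begin{lemma}\label{reg}
For every $j\ge2$, $\E\|\nabla^j(\chi W)\|\le C_j\,d^{-(j-2)/4}/\log d$.
\end{lemma}

Define the \emph{planted} law of the fields and a point $X$ by
\[
\QQ=\frac{e^{-\chi(x)W(x)}}{\E M}\,\mathbf P\otimes\gamma .
\]
Under $\QQ$ the fields have density $M/\E M$ with respect to $\mathbf P$, and the conditional law of $X$ given the fields is $\pi_W$.

\begin{lemma}\label{plant}
We have $\mathbf P(M\ge\E M/2)\to1$, uniformly in $s$, and $\QQ(X\notin S)\le2e^{-cd}$. Under $\QQ$, the fields
\begin{align}\label{shift}
\tl W_z(y)=W_z(y)+\chi(X)\sigma_z^2e^{-z|y-X|^2/d}
\end{align}
have joint law $\mathbf P$ and are independent of $X$.
\end{lemma}

\begin{proof}
We have $\E M=\int e^{\chi^2\sigma^2/2}\dif\gamma\ge\gamma(S)e^{\sigma^2/2}$. Hence the $\QQ$-law of $X$ is at most $\gamma/\gamma(S)$, which bounds $\QQ(X\notin S)$. The last assertion is the Cameron--Martin formula, applied conditionally on $X$.

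Every $z\in\Zcal$ is at least $\log d$. The covariance of $W(x)$ and $W(y)$ is therefore at most $\sigma^2/d$ when $|x-y|^2\ge d$, and it always lies in $[0,\sigma^2]$. The event $|x-y|^2<d$ has $\gamma\otimes\gamma$-measure at most $e^{-cd}$. Thus
\[
\E M^2\le e^{\sigma^2}\big(e^{\sigma^2/d}+e^{\sigma^2-cd}\big)\le(1+o(1))(\E M)^2,
\]
and Chebyshev's inequality gives the first assertion.
\end{proof}

The next proposition says that a long jump almost never lands at a point where $T$ is small.

\begin{proposition}\label{key}
There is a realization of the fields for which $U\in\Ucal_d$, $\|\nabla^jU\|\le d^{-(j-2)/4}/\sqrt{\log d}$ for $3\le j\le p$, and the following holds. If $X\sim\pi$ and
\[
R=\Big(\frac{\Delta}{A_0\sqrt d}-T(X')\Big)_+,
\]
then
\begin{align}\label{expmom}
\E\big[e^{T(X)^2/64}+e^{R^2/64}\big]\le\exp(C\log^4d).
\end{align}
\end{proposition}

\begin{proof}
We first prove \eqref{expmom} under $\QQ$. Since $R=0$ on $\{N>s\}$, we may stop the scheme after $s$ evaluations and return $X$ on that event. By adding unused queries we may assume that there are exactly $s$. Condition on $X$ and the seed. At the $j$-th query, reveal $\tl W(y_j)$ and $\nabla\tl W(y_j)$, where $\tl W=\sum_z\tl W_z$. By \eqref{pot} and \eqref{shift}, these determine the answer given to the scheme.

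\emph{Step 1: the conditional mean.} Write $\tl W_z(y)=\Gamma(\phi_z(y))$. Here $\Gamma$ is an isonormal Gaussian process on a Hilbert space $\bigoplus_z\mathcal H_z$, the map $\phi_z:\R^d\to\mathcal H_z$ is smooth, and $\langle\phi_z(x),\phi_z(y)\rangle$ is the covariance in \eqref{cov}. With $\phi=\sum_z\phi_z$ and $V_0=\{0\}$, set
\[
D_j={\rm span}\{\partial_v\phi(y_i):i\le j,\ v\in\R^d\},\qquad V_j=D_j+{\rm span}\{\phi(y_i):i\le j\}.
\]
The first $j$ queries reveal exactly the restriction of $\Gamma$ to $V_j$, and $V_j$ is determined by the first $j-1$ answers. By induction on $j$, the restriction of $\Gamma$ to $V_j^\perp$ is isonormal conditionally on the first $j$ answers.

Let $I_j=V_j\ominus V_{j-1}$. Since $D_j$ has codimension at most $j$ in $V_j$, the space $I_j'=I_j\ominus(I_j\cap D_j)$ has dimension at most $j$. Let $g\in V_s$ represent $\Gamma$ on $V_s$, and let $g'$ be its projection on $\bigoplus_jI_j'$. Then $g-g'\in D_s$, so
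\[
g=g'+\sum_{j=1}^s\partial_{v_j}\phi(y_j)
\]
for some $v_j\in\R^d$. The component of $g'$ in $I_j'$ is a standard Gaussian vector given the first $j-1$ answers. Hence
\begin{align}\label{gprime}
\E e^{\|g'\|^2/4}\le\prod_{j\le s}2^{j/2}\le2^{s^2}.
\end{align}
The output $X'$ is determined by the $s$ answers. Therefore
\[
\tl W_z(X')=\langle g,\phi_z(X')\rangle+\sigma_z\xi_z,
\]
where, given the answers, each $\xi_z$ is a centred Gaussian variable of variance at most $1$.

\emph{Step 2: the exponential sum.} Put
\[
r=|X'-X|^2/d,\qquad r_j=|X'-y_j|^2/d,\qquad\beta_j=2\langle v_j,y_j-X'\rangle/d .
\]
None of these depends on $z$. Differentiating \eqref{cov} gives $\langle\partial_{v_j}\phi(y_j),\phi_z(X')\rangle=-\sigma_z^2z\beta_je^{-zr_j}$. Using \eqref{shift} and $z\sigma_z=\delta\sqrt d$, we obtain
\begin{align}\label{ident}
\begin{aligned}
\frac{W_z(X')}{\sigma_z}+\sigma_z={}&\delta\sqrt d\,\Big(\frac{1-e^{-zr}}z-\sum_{j=1}^s\beta_je^{-zr_j}\Big)\\
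&+\frac{\langle g',\phi_z(X')\rangle}{\sigma_z}+\xi_z+(1-\chi(X))\sigma_ze^{-zr}.
\end{aligned}
\end{align}

Suppose that $\Delta\ge A_0\sqrt d$, so that $\Delta=d\min\{r,1\}$. Let $\zeta$ be the least number of the form $2^k\log d$, $k\in\mathbb N_0$, with $\zeta\ge\Lambda/r$. Then
\[
\zeta\le\max\{\log d,2\Lambda/r\}\le\frac{d\log d}{\Delta}.
\]
In particular $2e^\Lambda\zeta\le\sqrt d$, so all the points $\zeta(\theta_i+\theta_{i'})$ belong to $\Zcal$. By Lemma \ref{expsum}, at one of them the first term on the right of \eqref{ident} has absolute value at least
\[
\delta\sqrt d\,\frac{e^{-\Lambda}\Delta}{8d\log^5d}=\frac{\Delta}{A_0\sqrt d}.
\]
If instead $\Delta<A_0\sqrt d$, then $R\le1$. In both cases
\[
R\le1+\|g'\|+\max_z|\xi_z|+\sigma1_{\{X\notin S\}}.
\]
By \eqref{shift} we also have $T(X)\le\max_z|\tl W_z(X)|/\sigma_z+\sigma1_{\{X\notin S\}}$.

For each of the two maxima $Y$ we have $\E e^{Y^2/4}\le\sqrt2\,|\Zcal|$. Also $\E\exp(\sigma^21_{\{X\notin S\}}/4)\le1+2e^{\sigma^2/4-cd}\le2$. Together with \eqref{gprime} and the convexity of $t\mapsto e^{t^2/4}$, this proves \eqref{expmom} under $\QQ$.

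\emph{Step 3: choosing the potential.} Let $\Omega_0$ be the event that $M\ge\E M/2$ and that $\|\nabla^j(\chi W)\|\le d^{-(j-2)/4}/\sqrt{\log d}$ for $2\le j\le p$. By Lemmas \ref{reg} and \ref{plant}, $\QQ(\Omega_0)\ge\mathbf P(\Omega_0)/2\ge1/4$. On $\Omega_0$ we have $U\in\Ucal_d$, because $m<1<L$ and $\chi$ vanishes near $0$. For some realization in $\Omega_0$, the conditional expectation in \eqref{expmom} given the fields is at most four times the expectation under $\QQ$. Given the fields, $X\sim\pi_W$, which completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $U$ from Proposition \ref{key}. Now $T$ is a fixed function, $R$ is a function of $X$ and the seed, and by definition
\begin{align}\label{pointwise}
\Delta\le A_0\sqrt d\,\big(T(X')+R\big).
\end{align}
Write $\PP_\nu$ and $\E_\nu$ when $X\sim\nu$. By \eqref{expmom} there is $t\le C\log^2d$ with $\pi(T>t)+\PP_\pi(R>t)\le1/d$. Moreover,
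\begin{align*}
\PP_\nu(R>t)&\le\PP_\pi(R>t)+\TV(\nu,\pi),\\
\PP_\nu(T(X')>t)&\le\pi(T>t)+\TV(\nu Q_U,\pi).
\end{align*}
With \eqref{pointwise}, this gives \eqref{lowtv}. The entropy inequality $\E_\mu f\le\KL(\mu\|\mu')+\log\E_{\mu'}e^f$ and \eqref{expmom} give
\[
\E_\nu\big[R^2+T(X')^2\big]\le64\big(\KL(\nu\|\pi)+\KL(\nu Q_U\|\pi)\big)+C\log^4d .
\]
Squaring \eqref{pointwise} yields \eqref{lowkl}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cheap}]
Apply Theorem \ref{lower} with $s=\max\{s_d,1\}$, so that $A=d^{o(1)}$, and write $\nu=\nu_d$. In case (i), $\eta d>A\sqrt d$ for large $d$, and $\PP(\Delta\ge\eta d)\ge1/2-1/d$. Both claims follow from \eqref{lowtv} and \eqref{lowkl}.

For (ii), let $(Y_n)$ be the stationary chain, and consider the metric $\varrho(x,y)=\min\{1,|x-y|/\sqrt d\}$. By \eqref{lowkl},
\begin{align}\label{onestep}
\E\varrho(Y_0,Y_1)^2\le(\E\Delta+1)/d\le d^{-1/2+o(1)}.
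\end{align}
Take the random set $H=\{x:\cos(\langle\omega,x\rangle+\alpha)\ge0\}$, where $\omega\sim N(0,d^{-1}(\log d)^2I)$ and $\alpha$ is uniform on $[0,2\varpi]$, independently of each other and of the chain. It separates $x$ from $y$ with probability $\E\,{\rm dist}(\langle\omega,x-y\rangle,2\varpi\mathbb Z)/\varpi$. This is at most $\varrho(x,y)\log d$, and it tends to $1/2$ uniformly on $\{|x-y|\ge c\sqrt d\}$.

The density of $\pi$ is at most $(L/2\varpi)^{d/2}$. For small $c$, every ball of radius $c\sqrt d$ thus has $\pi$-mass at most $e^{-d}$, and hence $\nu$-mass at most $(\KL(\nu\|\pi)+\log2)/d=o(1)$. It follows that $\E[2\nu(H)(1-\nu(H))]\to1/2$.

Let $n=t_{\rm mix}$, which we may assume finite. For fixed $H$, the initial law $(1+1_H-\nu(H))\nu\le2\nu$ shows that ${\rm Cov}(1_H(Y_0),1_H(Y_n))\le1/8$. So $H$ separates $Y_0$ from $Y_n$ with probability at least $1/4-o(1)$, and
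\[
\E\varrho(Y_0,Y_n)\ge\frac1{5\log d}.
\]
The triangle inequality and \eqref{onestep} now give $n\ge d^{1/4-o(1)}$.

If the chain is reversible, then $\E|f(Y_n)-f(Y_0)|^2\le n\,\E|f(Y_1)-f(Y_0)|^2$ for all $f\in L^2(\nu)$, since $1-t^n\le n(1-t)$ on $[-1,1]$. Apply this to $f(x)=e^{\mathrm i\langle\xi,x\rangle/\sqrt d}$ and average over $\xi\sim N(0,I)$. The average of $|f(x)-f(y)|^2$ is $2(1-e^{-|x-y|^2/(2d)})$, which is comparable to $\varrho(x,y)^2$. Hence $\E\varrho(Y_0,Y_n)^2\le n\,d^{-1/2+o(1)}$, and $n\ge d^{1/2-o(1)}$.
\end{proof}

\section{Non-asymptotic bounds in total variation for the graded scheme}\label{up}

\subsection{Auxiliary results}
In this section $U\in\Ucal_d$, $\eta\le\eta_0$, and
\[
\Lambda=\varpi\sqrt{2J},\qquad\ell=\lceil2\log(1/\eta)\rceil,\qquad\tau=\frac1{4\ell^2},\qquad\tau'=\frac{e^{-\Lambda}}{2\ell^2}.
\]
The hypothesis $e^\Lambda\le\eta^{-1/2}$ implies $\ell\ge4\Lambda$.

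\begin{lemma}\label{quad}
There are $K\le J+3\ell+1$ nodes $t_j\in[\tau',1-\tau]$ and positive weights $w_j$ with sum $1$ such that
\[
q(\lambda)=\int_0^1e^{-\lambda t}\dif t-\sum_{j=1}^Kw_je^{-\lambda t_j}
\]
satisfies, with a universal constant $C$,
\[
q_*:=\sup_{\lambda\ge0}|q(\lambda)|\le C\Lambda^Ce^{-\Lambda},\qquad\sup_{\lambda>0}\frac{|q(\lambda)|\,e^{-3\lambda/4}}{\sqrt\lambda}\le2\eta .
\]
\end{lemma}

We use \eqref{gm} with these weights and $u_j=1-t_j$, and denote its kernel by $Q_\eta$. Lemma \ref{quad} is proved in Appendix \ref{appA}, and the next three lemmas in Appendix \ref{appB}. Lemma \ref{smooth} is a version of the convolution estimate in \cite[Lemma A.10]{CCLZ1}, and Lemma \ref{iter} is the shifted coupling of \cite{FMTT}.

\begin{lemma}\label{push}
(i) If $b:\R^d\to\R^d$ is $\frac12$-Lipschitz and $Z\sim\pi$, then
\[
\KL(\Lcal(Z+b(Z))\|\pi)\le\tfrac L2\E|b(Z)|^2+\E\|\nabla b(Z)\|_{\HS}^2 .
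\]
(ii) For all $t>0$, $\TV(\pi G_t,\pi)\le L\sqrt d\,t$.
\end{lemma}

\begin{lemma}\label{smooth}
Let $F$ be a centred random vector in $\R^d$ with ${\rm Var}f(F)\le\kappa\,\E|\nabla f(F)|^2$ for all smooth Lipschitz $f$. Then $W_2(\Lcal(F)G_t,\delta_0G_t)\le\kappa\sqrt{d/t}$ for all $t>0$.
\end{lemma}

\begin{lemma}\label{iter}
Let the kernel $\mathcal K$ consist of $n\ge1$ rounds. Each round applies $G_t$ and then an independent random $\vartheta$-Lipschitz map, where $\vartheta\le1$. Then
\[
\TV(\mu\mathcal K,\nu\mathcal K)\le\vartheta^{\lfloor n/2\rfloor}\,W_2(\mu,\nu)/\sqrt{nt}.
\]
\end{lemma}

The main estimate compares one step and two steps from $\pi$ with the same reference law. Start \eqref{gm} from $\tl X_0\sim\pi$, and for $i=1,2$ let $\rho_i$ be the law of
\[
\tl X_i^-=\tl X_i-\sqrt2\,(B_{i\eta}-B_{(i-\tau')\eta}).
\]
No midpoint uses the last Brownian increment, so $\pi Q_\eta^i=\rho_iG_{\tau'\eta}$.

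\begin{proposition}\label{local}
There is a probability measure $\rho$ such that, for $i=1,2$ and all $t>0$,
\[
\TV(\rho,\pi)\le C\sqrt d\,\eta\,(q_*+\tau'),\qquad W_2(\rho_iG_t,\rho G_t)\le C\sqrt d\,\big(\eta^{5/2}+\eta^3/\sqrt t\big).
\]
\end{proposition}

\begin{proof}
Let $(X_t)$ be the stationary solution of \eqref{ld} driven by $B$, with $X_0=\tl X_0$. Write $Y\approx Y'$ if $\|Y-Y'\|_2\le C\sqrt d\,\eta^{5/2}$.

\emph{Step 1: the local error.} Integration by parts gives $\int|\nabla U|^2\dif\pi=\int{\rm tr}\,\nabla^2U\,\dif\pi\le Ld$. Hence $\|X_t-X_{t'}\|_2\le C\sqrt{\eta d}$ for $|t-t'|\le\eta$. Let $\Psi_i$ be the random map that performs the $i$-th step, and put
\[
E_i=\int_{(i-1)\eta}^{i\eta}\nabla U(X_t)\dif t-\eta\sum_jw_j\nabla U(X_{(i-t_j)\eta}).
\]
The weights are positive with sum $1$, so $\|E_i\|_2\le C\sqrt d\,\eta^{3/2}$. In the first step,
\[
\hat X_{0,j}-X_{u_j\eta}=\int_0^{u_j\eta}\big(\nabla U(X_t)-\nabla U(\hat X_{0,0})\big)\dif t
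\]
has $L^2$ norm at most $C\sqrt d\,\eta^{3/2}$. It follows that $\Psi_1(X_0)\approx X_\eta+E_1$, and likewise $\Psi_2(X_\eta)\approx X_{2\eta}+E_2$. The map $x\mapsto\Psi_2(x)-x$ is $2L\eta$-Lipschitz, so $\tl X_2\approx X_{2\eta}+E_1+E_2$.

Let $Z_i=X_{(i-\tau')\eta}$, and let $E_i^-$ be $E_i$ with its integral stopped at time $(i-\tau')\eta$. Removing the last Brownian increment gives
\begin{align}\label{repr}
\tl X_1^-\approx Z_1+E_1^-,\qquad\tl X_2^-\approx Z_2+E_2^-+E_1 .
\end{align}

\emph{Step 2: conditional means.} Write $P_t=e^{-t\Acal}$ for the semigroup of \eqref{ld}. The operator $\Acal$ is self-adjoint and nonnegative on $L^2(\pi)$, and $\|\Acal^{1/2}f\|^2=\int|\nabla f|^2\dif\pi$. It acts on vector fields componentwise, so $\|\Acal^{1/2}\nabla U\|^2\le L^2d$. By reversibility, the past of the process given $Z_i$, read backwards, is a Langevin diffusion started at $Z_i$. Therefore $\E[E_i^-|Z_i]=b(Z_i)$, where $b=\eta\,q^-(\eta\Acal)\nabla U$ and
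\[
q^-(\lambda)=\int_{\tau'}^1e^{-\lambda(t-\tau')}\dif t-\sum_jw_je^{-\lambda(t_j-\tau')}=e^{\lambda\tau'}\Big(q(\lambda)-\int_0^{\tau'}e^{-\lambda t}\dif t\Big).
\]
For $\lambda\le1/\tau'$, the last expression gives $|q^-|\le e(q_*+\tau')$. For larger $\lambda$, use the middle expression. Its integral is at most $\tau'$, and its sum is at most the value of that sum at $\lambda=1/\tau'$, which is at most $\tau'+e(q_*+\tau')$. Thus $\sup|q^-|\le4(q_*+\tau')$, and the spectral theorem gives
\[
\int\big(|b|^2+\|\nabla b\|_{\HS}^2\big)\dif\pi\le Cd\,\eta^2(q_*+\tau')^2 .
\]
By synchronous coupling, $P_t$ does not increase Lipschitz constants, so $b$ is $2L\eta$-Lipschitz. Lemma \ref{push}(i) and Pinsker's inequality prove the first claim for $\rho=\Lcal(Z_1+b(Z_1))$.

In the same way, $\E[E_1|Z_2]$ is the value at $Z_2$ of $\eta\,e^{-(1-\tau')\eta\Acal}q(\eta\Acal)\nabla U$. Since $\tau'\le1/4$, the second bound of Lemma \ref{quad} shows that its $L^2$ norm is at most $\eta\cdot2\eta\cdot\|(\eta\Acal)^{1/2}\nabla U\|\le2L\sqrt d\,\eta^{5/2}$. So \eqref{repr} becomes
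\begin{align}\label{repr2}
\tl X_i^-\approx Z_i+b(Z_i)+F_i,
\end{align}
where $F_1$ is $E_1^-$ centred given $Z_1$, and $F_2$ is $E_2^-+E_1$ centred given $Z_2$.

\emph{Step 3: fluctuations.} Given $Z_i$, the vector $F_i$ is, up to a constant, the integral of $\nabla U$ along the reversed diffusion against a signed measure on $[0,2\eta]$ of total mass at most $4\eta$ in absolute value. Shift the Brownian motion driving the reversed diffusion by a Cameron--Martin path $k$. Since $\nabla U$ is monotone, the diffusion moves by at most $\sqrt2\int_0^{2\eta}|k'|\le2\sqrt\eta\,\|k'\|_{L^2}$. Thus $F_i$ is an $8L\eta^{3/2}$-Lipschitz functional of that Brownian motion. By the Gaussian Poincar\'e inequality, its conditional law satisfies the hypothesis of Lemma \ref{smooth} with $\kappa=64L^2\eta^3$. Apply that lemma conditionally on $Z_i$, and use \eqref{repr2} and the convexity of $W_2^2$ under mixtures. This gives the second claim.
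\end{proof}

\subsection{Proofs of Theorems \ref{upper} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{upper}]
A step first applies $G_{\tau\eta}$, which produces $\hat X_{k,0}$, and then an independent random map. The Jacobian of this map is
\[
I-\eta\sum_jw_j\nabla^2U(\hat X_{k,j})\big(I-u_j\eta\nabla^2U(\hat X_{k,0})\big).
\]
Its norm is at most $1-m\eta+L^2\eta^2\le\vartheta:=1-m\eta/2$. Hence $Q_\eta$ is a strict contraction in $W_2$ and has a stationary law $\pi_\eta$ with finite second moment. By Lemma \ref{iter}, the chain converges to $\pi_\eta$ in total variation from $\pi$ and from every point. In particular $\pi_\eta$ is the only stationary law.

We next bound the error of the first two steps. Use Proposition \ref{local} with $t=\tau'\eta/2$, then Lemma \ref{iter} with one round and the identity map, and then Lemma \ref{push}(ii). For $i=1,2$ this gives
\begin{align}\label{first}
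\begin{aligned}
\TV(\pi Q_\eta^i,\pi)&\le\TV(\rho_iG_{\tau'\eta},\rho G_{\tau'\eta})+\TV(\rho,\pi)+\TV(\pi G_{\tau'\eta},\pi)\\
&\le C\sqrt d\,\big(\eta^2/\tau'+\eta(q_*+\tau')\big).
\end{aligned}
\end{align}

For later steps, put $\mu_i=\rho_iG_{(\tau'+\tau/2)\eta}$. By Proposition \ref{local}, $W_2(\mu_1,\mu_2)\le C\ell\sqrt d\,\eta^{5/2}$. For $n\ge1$ we have $\pi Q_\eta^{n+i}=\mu_i\mathcal K$, where $\mathcal K$ consists of $n$ rounds as in Lemma \ref{iter} with $t=\tau\eta/2$. Here the unused half of each initial Gaussian increment is absorbed into the preceding random map. Therefore
\begin{align}\label{later}
\sum_{n\ge1}\TV(\pi Q_\eta^{n+1},\pi Q_\eta^{n+2})\le C\ell\sqrt d\,\eta^{5/2}\sum_{n\ge1}\frac{e^{-m\eta n/4}}{\sqrt{n\tau\eta}}\le C\ell^2\sqrt d\,\eta^{3/2}.
\end{align}

Since $e^\Lambda\le\eta^{-1/2}$, both $\eta^2e^\Lambda$ and $\eta^{3/2}$ are at most $\eta e^{-\Lambda}$. Lemma \ref{quad}, \eqref{first} and \eqref{later} thus give $\sup_n\TV(\pi Q_\eta^n,\pi)\le\mathcal E$. Letting $n\to\infty$ proves \eqref{bias}. Finally, $W_2(\delta_x,\pi)\le|x|+\sqrt{d/m}$, and Lemma \ref{iter} bounds $\TV(\delta_xQ_\eta^n,\pi Q_\eta^n)$ by the last term of \eqref{conv}.
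\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\eta=d^{-1/2+a}$. Suppose that a scheme with $N\le s$, where $s\ge1$, has the property defining $s^*$. Apply \eqref{lowtv} to its stationary law for the potential of Theorem \ref{lower}. If $\eta d>A\sqrt d$, we get $1/2\le1/5+1/d$, which is false for large $d$. Hence $d^a\le A$, that is,
\[
\varpi\sqrt{2s}\ge a\log d-12\log\log d .
\]
This is the lower bound, for every $a\in(0,1/2]$.

Now let $a<1/6$, and take the least $J$ with $\varpi\sqrt{2J}\ge a\log d+(C_0+1)\log\log d$. Since $a<1/4-a/2$, we have $e^{\varpi\sqrt{2J}}\le\eta^{-1/2}$ for large $d$. By \eqref{bias}, $\TV(\pi_\eta,\pi)\to0$ uniformly on $\Ucal_d$. When $\tl X_0\sim\pi$, we have $\|\tl X_1-\tl X_0-\sqrt2B_\eta\|_2\le C\eta\sqrt d$, so $\PP(|\tl X_1-\tl X_0|^2\ge\eta d)\to1$. The same then holds when $\tl X_0\sim\pi_\eta$. Thus $s^*\le K+1\le J+O(\log d)$, which is the upper bound.
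\end{proof}

\appendix
\section{Proofs of the approximation lemmas}\label{appA}

Constants in this appendix are universal. We use the function
\[
\psi(t)=\log\coth(|t|/2)=2\sum_{n\text{ odd}}e^{-n|t|}/n .
\]
It decreases in $|t|$ and satisfies $\int_\R\psi=\varpi^2/2$ and $\int_0^\infty t\psi(t)\dif t\le\varpi^2/4$. Also $\psi(t)\le\log(1+2/|t|)$, and $\psi(t)\le Ce^{-|t|}$ for $|t|\ge1$.

\begin{proof}[Proof of Lemma \ref{expsum}]
Let $v_i=\varpi\sqrt{2i}$. The Cauchy matrix $\mathsf C=(1/(\theta_i+\theta_{i'}))_{0\le i,i'\le s}$ is positive definite, and Cauchy's determinant formula gives
\[
(\mathsf C^{-1})_{ii}=2\theta_i\prod_{k\ne i}\Big(\frac{\theta_i+\theta_k}{\theta_i-\theta_k}\Big)^2=2\theta_i\exp\Big(2\sum_{k\ne i}\psi(v_k-v_i)\Big).
\]
Bound each term of the sum by the integral over the adjacent unit interval of indices on the side of $i$. This gives
\[
\sum_{k\ne i}\psi(v_k-v_i)\le\int_0^\infty\psi(\varpi\sqrt{2x}-v_i)\dif x=\frac1{\varpi^2}\int_0^\infty\psi(v-v_i)\,v\,\dif v\le\frac{v_i}2+\frac14 .
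\]
Hence $(\mathsf C^{-1})_{ii}\le4e^\Lambda$. Taking the trace, the least eigenvalue of $\mathsf C$ is at least $e^{-\Lambda}/(4(s+1))$.

Let $\mathsf F$ be the matrix of values of $(1-e^{-zr})/z$ at the points $z=\zeta(\theta_i+\theta_{i'})$. The entries of $\zeta\mathsf F-\mathsf C$ are at most $e^{-2\Lambda}/2$ in absolute value. Since $e^\Lambda\ge\Lambda^4/24\ge4(s+1)^2$, the least eigenvalue of $\mathsf F$ is at least $e^{-\Lambda}/(8(s+1)\zeta)$.

The matrix $\mathsf E$ of values of $\sum_j\beta_je^{-zr_j}$ at the same points is a sum of $s$ matrices of rank at most one. So it has a unit null vector $y\in\R^{s+1}$, and
\[
\frac{e^{-\Lambda}}{8(s+1)\zeta}\le\langle y,(\mathsf F-\mathsf E)y\rangle\le(s+1)\max_{i,i'}|\mathsf F_{ii'}-\mathsf E_{ii'}| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad}]
\emph{Construction.} On each of $[0,e^{-\Lambda}]$ and $[1/2,1]$, use the $\ell$-point Gauss--Legendre rule. The Legendre polynomial of degree $\ell$ attains its maximum modulus on $[-1,1]$ at $\pm1$. By Markov's inequality for polynomials, its zeros are at distance at least $\ell^{-2}$ from $\pm1$. So these nodes lie in $[\tau',1-\tau]$.

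On $\mathcal I=[e^{-\Lambda},1/2]$ we use the generalized Gaussian quadrature theorem \cite[Chapter II]{KS}. It states that for any Chebyshev system of $2n$ continuous functions on a compact interval, some rule with $n$ nodes in the interval and positive weights integrates all of them exactly. Apply it to
\[
1,t,\dots,t^{2\ell},\qquad e^{-\lambda_it}\quad\text{with }\lambda_i=\exp(\Lambda-\varpi\sqrt i),\quad0\le i\le2J .
\]
These functions form a Chebyshev system by Rolle's theorem. We obtain $J+\ell+1$ further nodes.

\emph{Polynomial exactness.} The combined rule is positive and exact in degrees below $2\ell$. Taylor expansion about $t=1/2$ gives
\begin{align}\label{taylor}
|q(\lambda)|\le2\,\frac{(\lambda/2)^{2\ell}}{(2\ell)!}.
\end{align}
Treating $\lambda\le1$ and $\lambda\ge1$ separately, we get $|q(\lambda)|e^{-3\lambda/4}/\sqrt\lambda\le2(2/3)^{2\ell}\le2\eta$. This is the second claim. For $\lambda\le\Lambda\le\ell/4$, \eqref{taylor} also gives $|q(\lambda)|\le2(e/16)^{2\ell}\le2e^{-\Lambda}$.

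For all $\lambda\ge0$, the error on $[0,e^{-\Lambda}]$ is at most $e^{-\Lambda}$. The error on $[1/2,1]$ is at most $e^{-\lambda/2}(\lambda/4)^{2\ell}/(2\ell)!\le4^{-\ell}\le e^{-\Lambda}$. It remains to bound the error $q_{\mathcal I}(\lambda)$ on $\mathcal I$ for $\lambda\ge\Lambda$.

\emph{The middle interval.} For $x\ge0$ put
\[
f(x)=\int_{\mathcal I}e^{-xt}\dif t+\sum_{t_j\in\mathcal I}w_je^{-xt_j}.
\]
This function is decreasing, $f\le1$, and $f(\lambda_i)\le2/\lambda_i$ by exactness. The $\lambda_i$ run from $e^\Lambda$ down to $1$ with consecutive ratios at most $e^\varpi$. Hence, for complex $\lambda$ with ${\rm Re}\,\lambda\ge0$,
\[
|q_{\mathcal I}(\lambda)|\le f({\rm Re}\,\lambda)\le C\Big(\frac1{1+{\rm Re}\,\lambda}+e^{-\Lambda}\Big).
\]
This settles real $\lambda\ge e^\Lambda$.

Let $\alpha=1+1/\Lambda$. In the sector $|\arg\lambda|<\varpi/(2\alpha)$ we have ${\rm Re}\,\lambda\ge|\lambda|/(\Lambda+1)$. So the analytic function
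\[
\Phi(\lambda)=q_{\mathcal I}(\lambda)\,\frac{1+\lambda}{1+e^{-\Lambda}\lambda}
\]
is bounded by $C\Lambda$ there, and it vanishes at every $\lambda_i$. The map $\lambda\mapsto\lambda^\alpha$ sends the sector onto the right half-plane. Dividing by the corresponding Blaschke product and using the maximum principle, we find for real $\lambda=e^{\Lambda-v}$ that
\begin{align}\label{blaschke}
|\Phi(\lambda)|\le C\Lambda\prod_{i=0}^{2J}\frac{|\lambda^\alpha-\lambda_i^\alpha|}{\lambda^\alpha+\lambda_i^\alpha}=C\Lambda\exp\Big(-\sum_{i=0}^{2J}\psi\big(\alpha(\varpi\sqrt i-v)\big)\Big).
\end{align}

Let $\Lambda\le\lambda\le e^\Lambda$, that is, $0\le v\le\Lambda-\log\Lambda$. The function $x\mapsto\psi(\alpha(\varpi\sqrt x-v))$ on $[0,2J]$ increases up to $x_*=v^2/\varpi^2$ and then decreases. We may assume that $x_*$ is not an integer, since otherwise $\Phi(\lambda)=0$. The integral over the unit interval containing $x_*$ is at most $C\log\Lambda$, because $|\varpi\sqrt x-v|\ge|x-x_*|/\Lambda$. The integral over any other unit interval is at most the value at the endpoint nearer to $x_*$. So the sum in \eqref{blaschke} is at least
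\[
\frac2{\varpi^2}\int_0^\Lambda\psi(\alpha(w-v))\,w\,\dif w-C\log\Lambda .
\]
With the integral taken over all of $\R$, the first term equals $v/\alpha\ge v-1$. The part $w<0$ is negative, and the part $w>\Lambda$ is at most $C\Lambda e^{-(\Lambda-v)}\le C$. The sum is therefore at least $v-C\log\Lambda$. We conclude that
\[
|q_{\mathcal I}(\lambda)|\le2|\Phi(\lambda)|/\lambda\le C\Lambda^Ce^{-v}/\lambda=C\Lambda^Ce^{-\Lambda}.\qedhere
\]
\end{proof}

\section{Proofs of the auxiliary results in Sections \ref{low} and \ref{up}}\label{appB}

\begin{proof}[Proof of Lemma \ref{reg}]
The spectral measure of $W_z$ is $\sigma_z^2N(0,(2z/d)I)$. For $i\ge0$, consider the Gaussian process $\partial_u^iW(x)$ indexed by $|x|\le3\sqrt d$ and $|u|=1$, and put
\[
\varsigma_i^2=\sum_z\sigma_z^2(z/d)^i=\delta^2d^{1-i}\sum_zz^{i-2}.
\]
The standard deviation of the process is at most $C_i\varsigma_i$. Since $z\le d$, its canonical metric is at most $C_i\varsigma_i(|x-x'|+|u-u'|)$. At radius $\epsilon\varsigma_i$, its covering number is at most $(1+C_i\sqrt d/\epsilon)^{2d}$. Dudley's bound and polarization give
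\[
\E\sup_{|x|\le3\sqrt d}\|\nabla^iW(x)\|_{\rm op}\le C_i\varsigma_i\sqrt{d\log d}.
\]
We have $1\le z\le\sqrt d$ and $\delta\sqrt{|\Zcal|\log d}\le C/\log d$. So the right side is at most $C_id^{1-i/2}/\log d$ for $i\le2$, and at most $C_id^{-(i-2)/4}/\log d$ for $i\ge2$. Since $\|\nabla^k\chi\|\le C_kd^{-k/2}$, Leibniz's rule completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{push}]
(i) The map $x\mapsto x+b(x)$ is bi-Lipschitz. By a change of variables, the relative entropy equals
\[
\E\big[U(Z+b(Z))-U(Z)-\log\det(I+\nabla b(Z))\big].
\]
Now $U(x+b)-U(x)\le\langle\nabla U(x),b\rangle+\frac L2|b|^2$, and $\E\langle\nabla U,b\rangle=\E\,{\rm tr}\,\nabla b$. For a matrix with $\|\mathsf M\|_{\rm op}\le1/2$, the logarithmic series gives ${\rm tr}\,\mathsf M-\log\det(I+\mathsf M)\le\|\mathsf M\|_{\HS}^2$. The claim follows.

(ii) The Laplacian of the density $\pi$ is $\Theta\pi$, where $\Theta=|\nabla U|^2-{\rm tr}\,\nabla^2U$. The heat equation gives $\TV(\pi G_t,\pi)\le\frac t2\int|\Theta|\dif\pi$. Two integrations by parts show that
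\[
\int({\rm div}\,v-\langle\nabla U,v\rangle)^2\dif\pi=\int\big({\rm tr}[(\nabla v)^2]+\langle v,\nabla^2U\,v\rangle\big)\dif\pi
\]
for smooth compactly supported $v$, and by approximation for Lipschitz $v$. Taking $v=\nabla U$ gives $\int\Theta^2\dif\pi\le2L^2d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $Y_u=uF+\sqrt{2t}\,\xi$ for $0\le u\le1$, with $\xi\sim N(0,I)$ independent of $F$. The laws of $Y_u$ solve the continuity equation with velocity $\E[F|Y_u]$. By the Benamou--Brenier formula,
\[
W_2(\Lcal(Y_0),\Lcal(Y_1))\le\int_0^1\|\E[F|Y_u]\|_2\,\dif u .
\]
For bounded $f:\R^d\to\R^d$, put $\bar f(x)=\E f(x+\sqrt{2t}\,\xi)$. Gaussian integration by parts and Bessel's inequality give $\|\nabla\bar f(x)\|_{\HS}^2\le\E|f(x+\sqrt{2t}\,\xi)|^2/(2t)$. The hypothesis, applied to each coordinate, gives $\E|F|^2\le\kappa d$ and
\[
\E\langle F,f(Y_u)\rangle=\E\big\langle F,\bar f(uF)-\E\bar f(uF)\big\rangle\le\sqrt{\kappa d}\,\sqrt{\kappa/(2t)}\;\|f(Y_u)\|_2 .
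\]
By duality, $\|\E[F|Y_u]\|_2\le\kappa\sqrt{d/t}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{iter}]
It suffices to treat point masses at $x$ and $y$. Run two copies with the same noise and the same maps. After $\lfloor n/2\rfloor$ rounds their distance is at most $D=\vartheta^{\lfloor n/2\rfloor}|x-y|$. In each of the remaining $n'=\lceil n/2\rceil$ rounds, add to the noise of the second copy a vector pointing at the first copy, whose length is the smaller of $D/n'$ and their current distance. The copies then coincide at the end.

The shifts are predictable, so the modified noise has relative entropy at most $n'(D/n')^2/(4t)\le D^2/(2nt)$ with respect to the original noise. Data processing and Pinsker's inequality give the claim.
\end{proof}

\end{document}
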